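# A Sharp Batch-Size Threshold for Variance Explosion in Trust Region Optimization with Independent Actors and Sequential Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trust region methods for cooperative multi-agent reinforcement learning update $N$ agents in turn from one batch of $B$ samples. Each agent reweights the batch by the product of its predecessors' probability ratios. Le and Ta observed that the variance of the reweighted advantage can grow exponentially with $N$, and proposed to clip the product. We ask how many samples this clip saves, and answer the question for one cycle of the tabular KL-penalized update. With clipping, $O(N)$ samples suffice in every game, and this order is optimal. Without clipping, $N\exp(O(\sqrt{\log N}))$ samples suffice in every game. In the majority game used by Le and Ta, the unclipped update has a sharp threshold at
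$$B=N\exp\Big((1+o(1))\sqrt{2\eta\Delta\log N}\Big),$$
where $\eta$ is the step size and $\Delta$ is the improvement made by the exact update. Above the threshold the variance stays bounded. Below it, the variance grows exponentially from an explicit position in the update order, at most two samples keep any weight, and a constant fraction of the agents copy a single sample.

## 1 Introduction

Trust region methods [1, 2] are a standard way to train independent actors in cooperative multi-agent reinforcement learning (MARL). In the sequential framework of Kuba et al. [3], the agents update one at a time, and each responds to the changes made before it. No new data is collected during a cycle. Every agent works on the same batch, weighted by the product of the earlier agents' new-to-old probability ratios.

Le and Ta [4] studied the variance caused by this product. They measured its growth along the update order, gave a majority game in which it grows exponentially, and proposed clipping it at 1. Their example evaluates the objective on one sampled joint action, while their convergence analysis uses exact expectations. They leave a sample-based analysis to future work.

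These two settings behave very differently. With exact expectations and a fixed KL penalty, the variance is bounded independently of $N$ even without a clip (Proposition 1). The explosion therefore stops somewhere between one sample and infinitely many. We ask: **how large must the batch be to do the job of the clip?**

The required size is slightly more than linear in $N$, and it has a sharp threshold. Our contributions are as follows.

- We prove that in every game the clipped update computed from $B\ge CN$ samples is within KL divergence $O(N/B)$ of its exact version. Clipping at $\sqrt{B/N}$ recovers the exact *unclipped* update to the same accuracy. No method can recover that update from $o(N)$ samples.
- We prove that in every game the unclipped update has bounded variance once $B\ge N\exp(\kappa\sqrt{\log N})$, for an explicit constant $\kappa$.
- We show that this constant is sharp in the majority game. Below the threshold, we locate the start of the explosion to within $o(N)$ agents and describe the resulting policy.

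Section 2 sets up the problem and Section 3 presents the results. Section 4 discusses related work and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Motivation

### 2.1 Background and Preliminaries

**Problem formulation.** We study one update cycle at one state. The $N$ agents have finite action sets of equal size. The current joint policy is $\boldsymbol\pi=\prod_i\pi^i$, with $\pi^i(a)\ge p>0$ for all $i$ and $a$. The joint advantage $A$ is an arbitrary function of the joint action with $\mathbb E_{\boldsymbol\pi}A=0$ and $|A|\le\epsilon$.

The batch consists of independent samples $\boldsymbol a_1,\dots,\boldsymbol a_B\sim\boldsymbol\pi$ and their advantages $A_b=A(\boldsymbol a_b)$. In a Markov game with tabular policies and independent samples, the objective below separates over states. The results then apply at each state, with $B$ the number of samples at that state.

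**Notations.** We write $\hat{\mathbb E}$ for the batch average, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The step size $\eta>0$ and the parameters $\epsilon,p$ are fixed. Positive constants $c,C$ depend only on them unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$.

**Definition 1 (Sequential update).** Fix a clipping level $L\in[1,\infty]$ and put $W^0=1$. For $m=1,\dots,N$, the new policy $\bar\pi^m$ maximizes
$$\mathbf E\Big[\Big(\frac{\bar\pi^m(a^m)}{\pi^m(a^m)}-1\Big)\min(W^{m-1},L)\,A\Big]-\frac1\eta D_{\rm KL}(\bar\pi^m\|\pi^m),$$
and $W^m(\boldsymbol a)=\prod_{i\le m}\bar\pi^i(a^i)/\pi^i(a^i)$. Taking $\mathbf E=\mathbb E_{\boldsymbol\pi}$ gives the *exact update* $\widetilde{\boldsymbol\pi}_L$. Taking $\mathbf E=\hat{\mathbb E}$ gives the *batch update* $\hat{\boldsymbol\pi}_L$.

The case $L=1$ is one cycle of Algorithm 1 in [4], with $\eta=1/\beta_k$. The case $L=\infty$ is the surrogate of [3] with the same penalty. The maximizer is
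$$\bar\pi^m(a)\propto\pi^m(a)e^{\eta q_m(a)},\qquad q_m(a)=\frac{\mathbf E[\mathbf 1\{a^m=a\}\min(W^{m-1},L)A]}{\pi^m(a)}.\tag{1}$$

For $L=\infty$, we write $\widetilde W^m$ for the exact ratio and $\hat W_b^m$ for the ratio of the batch update at sample $b$. We also define
$$\Delta_m=\mathbb E_{\boldsymbol\pi}[\widetilde W^mA],\qquad V_m=\hat{\mathbb E}\big[(\hat W^mA)^2\big]-\big(\hat{\mathbb E}[\hat W^mA]\big)^2 .$$
Thus $\Delta_m$ is the exact improvement made by the first $m$ agents, and $V_m$ is the advantage variance in the batch after their updates.

### 2.2 Advantage variance of the exact update

**Proposition 1.** *For the exact unclipped update, let $J_i=D_{\rm KL}(\widetilde\pi^i\|\pi^i)+D_{\rm KL}(\pi^i\|\widetilde\pi^i)$. For every $m$,*
$$\sum_{i\le m}J_i=\eta\Delta_m\le\eta\epsilon,\qquad \operatorname{Var}_{\boldsymbol\pi}(\widetilde W^mA)\le\epsilon^2\exp(\eta\epsilon e^{2\eta\epsilon}).$$

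*Proof.* Put $r_i=\widetilde\pi^i/\pi^i$. By (1),
$$J_i=\mathbb E[(r_i-1)\log r_i]=\eta\langle\widetilde\pi^i-\pi^i,q_i\rangle=\eta(\Delta_i-\Delta_{i-1}),$$
and these terms telescope. Since $|q_i|\le\epsilon$, we have $r_i\le e^{2\eta\epsilon}$. The inequality $(r-1)^2\le\max(r,1)(r-1)\log r$ gives $\mathbb Er_i^2\le1+e^{2\eta\epsilon}J_i$. Multiplying over $i$ proves the variance bound. ∎

An agent moves only as far as it improves the advantage, and the total improvement is bounded. Any explosion under a fixed penalty must therefore come from fitting the policies to a finite batch.

We study this in the **majority game** of [4], taking $N$ odd to avoid ties. The actions are $\pm1$, the policy $\boldsymbol\pi$ is uniform, and $A=\operatorname{sign}(\sum_ia^i)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$s'(t)=2\eta\varphi(s(t)),\quad s(0)=0,\qquad \Delta(t)=2\Phi(s(t))-1 .$$

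**Lemma 1.** *In the majority game, the exact unclipped update gives agent $m$ the mean action $\tanh u_m$, where $\sqrt N u_m=s'(m/N)+o(1)$ uniformly in $m$. Moreover, $\Delta_{\lfloor tN\rfloor}\to\Delta(t)$ for $t\in[0,1]$.*

## 3 Method

### 3.1 Clipped updates with a linear batch size

**Theorem 1.** *In any game, let $B\ge CN$ and $1\le L\le\sqrt{B/N}$. With probability at least $1-e^{-N}$,*
$$D_{\rm KL}(\hat{\boldsymbol\pi}_L\|\widetilde{\boldsymbol\pi}_L)\le\frac{CN}B,\qquad D_{\rm KL}(\hat{\boldsymbol\pi}_L\|\widetilde{\boldsymbol\pi}_\infty)\le C\Big(\frac NB+\frac1{L^2}\Big).$$

The proof treats the whole cycle as one fixed-point equation. Let $x^i=x^i(a^i)\in\mathbb R^d$ list an orthonormal basis of the mean-zero functions in $L^2(\pi^i)$, and put $\psi_i(v)=\log\mathbb Ee^{v\cdot x^i}$. A vector $u=(u_1,\dots,u_N)\in\mathbb R^{dN}$ represents the product policy with ratios
$$W^m(u)=e^{\ell_m(u)},\qquad \ell_m(u)=\sum_{i\le m}\big(u_i\cdot x^i-\psi_i(u_i)\big).$$
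Define
$$f_m(u,\boldsymbol a)=\eta A\min(W^{m-1}(u),L)\,x^m,\qquad F=\mathbb E_{\boldsymbol\pi}f,\qquad \hat F=\hat{\mathbb E}f .$$

These maps are *triangular*: block $m$ of the output depends only on $u_{<m}$. Such a map has a unique fixed point. Since $\mathbf 1\{a=a'\}/\pi^i(a)=1+x^i(a)\cdot x^i(a')$, formula (1) shows that the fixed points $u^L$ of $F$ and $\hat u^L$ of $\hat F$ represent $\widetilde{\boldsymbol\pi}_L$ and $\hat{\boldsymbol\pi}_L$. We need two lemmas, whose constants do not depend on $L$.

**Lemma 2 (Stability).** *There is a constant $R$ such that $|u^L|\le R-1$ and $|u^L-u^\infty|\le C/L$ for all $L$. On the ball $\mathcal B=\{|u|\le R\}$,*
$$|u-u'|\le C\,\big|(u-F(u))-(u'-F(u'))\big|.\tag{2}$$
*If a triangular map $G$ satisfies $\sup_{\mathcal B}|G-F|\le\delta\le c$, then its fixed point lies in $\mathcal B$ and is within $C\delta$ of $u^L$.*

**Lemma 3 (Uniform deviation).** *Let $L<\infty$, $\mathcal E=\hat F-F$ and $\omega=\sqrt{N/B}+LN/B$. With probability at least $1-e^{-N}$, for all $u,u'\in\mathcal B$ and all integers $k\ge1$,*
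$$|\mathcal E(u)|\le C\omega,\qquad |\mathcal E(u)-\mathcal E(u')|\le Ck\omega\,\big(|u-u'|+2^{-k}\big).$$

The linear batch size in Theorem 1 cannot be reduced.

**Proposition 2.** *For $\chi\in\{\pm1\}^N$, consider the relabelled majority game $A=\operatorname{sign}(\sum_i\chi_ia^i)$. There is $c>0$ such that the following holds for large $N$. Suppose a rule sees only the batch and, for every $\chi$, returns a product policy within KL divergence $c$ of $\widetilde{\boldsymbol\pi}_\infty$ with probability at least $1/2$. Then $B\ge N/6-1$.*

### 3.2 Threshold Analysis

Without the clip, a somewhat larger batch makes every sample's weight close to its exact value.

**Theorem 2 (Above the threshold).** *Consider any sequence of games with $N\to\infty$, and let $n=n(N)\le N$. Suppose that*
$$B\ge N\exp(\kappa\sqrt{\log N})\quad\text{for a constant}\quad\kappa>\limsup\sqrt{\eta\Delta_n/p}.$$
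*Then w.h.p.*
$$\max_{b\le B,\ m\le n}\Big|\log\frac{\hat W_b^m}{\widetilde W^m(\boldsymbol a_b)}\Big|=o(1),\qquad\max_{m\le n}V_m\le C,\qquad D_{\rm KL}(\hat{\boldsymbol\pi}_\infty^{1:n}\|\widetilde{\boldsymbol\pi}_\infty^{1:n})=o(1).$$

In particular, any $\kappa>\sqrt{\eta\epsilon/p}$ works for all games. For the full cycle of the majority game, where $p=1/2$, the condition is
$$\kappa>\kappa_*:=\sqrt{2\eta\Delta(1)} .$$
Our main result shows that this constant is sharp.

**Theorem 3 (Below the threshold).** *In the majority game, let $N,B\to\infty$ with*
$$\frac{\max\{\log(B/N),0\}}{\sqrt{\log N}}\to\kappa\in[0,\kappa_*).$$
*Define $\tau\in[0,1)$ by $2\eta\Delta(\tau)=\kappa^2$, and fix $\delta\in(0,1-\tau)$. W.h.p. the unclipped batch update has the following properties.*

1. *$V_m\le C$ for all $m\le(\tau-\delta)N$.*
2. *$V_m\ge2^{\,m-(\tau+\delta)N}$ for all $m\ge(\tau+\delta)N$.*
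3. *All samples but at most two satisfy $\hat W_b^m\le e^{-N}$ for all $m\ge(\tau+\delta)N$.*
4. *There is one sample $b$ such that at least $(1-\tau-\delta)N/2$ agents $m$ put probability at least $1-e^{-N}$ on $a_b^m$.*

By part 4, the batch update is at KL divergence $\Omega(N)$ from the old policy, whereas the exact update stays within $\eta$ of it.

The threshold has a simple heuristic explanation. Put $y_b=\eta\hat W_b^m/B$. A sample with positive advantage pulls the next agent towards the action recorded in that sample. This raises the sample's weight, so it pulls the following agent harder. The feedback is roughly
$$y_b\leftarrow y_b+y_b^2,$$
which blows up after about $1/y_b$ agents. It matters within one cycle once some weight exceeds about $B/N$. After $tN$ agents, the exact log-ratios are nearly Gaussian with variance $\eta\Delta(t)$. The largest of $B$ ratios is therefore about $\exp\sqrt{2\eta\Delta(t)\log B}$, which reaches $B/N$ at $t=\tau$.

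The proof must show that the other samples cannot interrupt this feedback. Appendix A.3 does so in three stages, using supermartingales and the monotonicity of the empirical surrogate.

### 3.3 Discussion

Table 1 compares the updates.

| Update | Batch size | Outcome |
|---|---|---|
| Clip at $1$ [4] | $B\ge CN$ | KL error $O(N/B)$ from $\widetilde{\boldsymbol\pi}_1$ |
| Clip at $\sqrt{B/N}$ | $B\ge CN$ | KL error $O(N/B)$ from $\widetilde{\boldsymbol\pi}_\infty$ |
| No clip | $Ne^{\kappa\sqrt{\log N}}$, $\kappa>\kappa_*$ | KL error $o(1)$, variance $O(1)$ |
| No clip | $Ne^{\kappa\sqrt{\log N}}$, $\kappa<\kappa_*$ | KL error $\Omega(N)$, variance $2^{\Omega(N)}$ |

*Table 1. One cycle in the majority game. The first two rows hold in every game.*

**What the clip saves.** Suppose the goal is to reproduce $\widetilde{\boldsymbol\pi}_\infty$ to a small fixed accuracy in the relabelled majority games. A sufficiently large constant clip needs $\Theta(N)$ samples. The unclipped update needs more by a factor $\exp((\kappa_*+o(1))\sqrt{\log N})$. This factor exceeds every power of $\log N$ and is smaller than every power of $N$.

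**The clipping level.** Le and Ta note that the level 1 may be too pessimistic. Theorem 1 gives a principled alternative: at $L=\sqrt{B/N}$, the bounds on the clipping bias and the sampling error have the same order.

## 4 Related Work

**Multi-agent trust region optimization.** The sequential surrogate and the advantage decomposition behind Lemma 2 are from [3]. Products of ratios are clipped in CoPPO [5], A2PO [6] and [4]. Zhao et al. [7] prove convergence rates for sequential updates with conditionally dependent actors. Zhao and Li [8] show that a product of $n$ ratios has variance at least $(1+c)^n-1$ when every agent moves by $\chi^2$-divergence at least $c$. They take the new policies as given. Here the policies are fitted to the batch, and we determine when the fitting makes so many agents move that far.

**Sample size in importance sampling.** For a fixed target, the required sample size is governed by the exponential of a KL divergence [9], and the weights can collapse in high dimension [10]. That divergence is bounded for our exact update, so these results do not detect our threshold.

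The closest result we know is by Beh, Morio and Simatos [11]. For a fixed Gaussian proposal, they show that an importance-weighted covariance estimate has a phase transition when the number of samples per dimension crosses the largest likelihood ratio. The same comparison governs our threshold. Their weights are fixed, while ours are generated by the estimates themselves. This feedback causes the exponential growth in Theorem 3.

**Variance reduction and proof techniques.** Truncation at a level that grows with the sample size is due to Ionides [12], and Retrace [13] truncates at 1. Overfitting through importance weights is known as propensity overfitting [14]. Theorem 2 uses the leave-one-out method, as in [15]. Step 2 of Lemma 5 adapts the link between partition functions and localization known from directed polymers [16].

## 5 Conclusion

Under a fixed KL penalty, exponential variance in sequential updates is caused by samples that reinforce their own weights. Clipping removes the problem at the optimal linear batch size. Without clipping, the worst-case requirement is $N\exp(\Theta(\sqrt{\log N}))$, with an explicit sharp constant in the majority game.

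The analysis has several limitations. It covers one tabular cycle with independent samples, exact advantage values and action probabilities bounded below. It does not cover PPO's clip on an agent's own ratio, hard KL constraints or neural policies. The threshold is asymptotic, and we have not tested it at benchmark team sizes. Theorem 3 describes the variance and the policy, and does not assert that the return falls.

Two natural next steps are to find the width of the threshold and to follow the effect of a collapse over many cycles.

## Appendix A. Omitted Proofs

### A.1 Omitted results for the clipped update

We have $d\le1/p$ and $|x^i|^2\le1/p$. Also $\psi_i(0)=0$, $\nabla\psi_i(0)=0$ and $0\preceq\nabla^2\psi_i\preceq I/p$. The KL divergence between the policies represented by $u$ and $u'$ is a Bregman divergence of $\sum_i\psi_i$, so
$$D_{\rm KL}\le|u-u'|^2/(2p).\tag{3}$$

Let $|u|,|u'|\le r$. Then
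$$\Big|\ell_m(u)-\ell_m(u')-\sum_{i\le m}(u_i-u_i')\cdot x^i\Big|\le C_r|u-u'|.\tag{4}$$
Hoeffding's lemma therefore gives, for $q\ge2$ and $|j|\le4$,
$$\|\ell_m(u)-\ell_m(u')\|_q\le C_r\sqrt q\,|u-u'|,\qquad \mathbb E\big[W^m(u)^j\big]\le C_r.\tag{5}$$

Put $Y_m=\min(W^m(u),L)-\min(W^m(u'),L)$. We have
$$|Y_m|\le\min\big(W^m(u)+W^m(u'),L\big)\,|\ell_m(u)-\ell_m(u')|.$$
By Cauchy–Schwarz and (5),
$$\mathbb E|Y_m|^q\le L^{q-2}\big(C_r\sqrt q\,|u-u'|\big)^q.\tag{6}$$
For $q=2$ this also holds when $L=\infty$.

**Proof of Lemma 2.** Let $A^i=\mathbb E[A\mid a^{1:i}]-\mathbb E[A\mid a^{1:i-1}]$ be the multi-agent advantages. They are orthogonal, so $\sum_i\|A^i\|_2^2\le\epsilon^2$. If $Y$ depends only on $a^{1:i-1}$ and $|v|=1$, then
$$\mathbb E[AY\,v\cdot x^i]=\mathbb E[A^iY\,v\cdot x^i]\le\|A^i\|_2\|Y\|_2.\tag{7}$$

Suppose $|u_{<m}|,|u'_{<m}|\le r$, and put $\zeta=(u-F(u))-(u'-F(u'))$. By (6) and (7), for $i\le m$,
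$$|F_i(u)-F_i(u')|\le C_r\|A^i\|_2\,|(u-u')_{<i}|.$$
Thus $e_i=|(u-u')_{\le i}|^2$ satisfies $e_i\le(1+C_r\|A^i\|_2^2)e_{i-1}+2|\zeta_i|^2$. Iterating gives
$$|(u-u')_{\le m}|\le C_r|\zeta_{\le m}|.\tag{8}$$

Now suppose $|u^L|\le r-1$. Let $G$ be triangular with fixed point $w$, and assume $|G-F|\le\delta\le1/C_r$ on the ball of radius $r$. If $|w_{<m}|\le r$, triangularity gives $|(w-F(w))_{\le m}|\le\delta$. Then (8) gives $|(w-u^L)_{\le m}|\le C_r\delta\le1$, so $|w_{\le m}|\le r$. By induction, $|w|\le r$ and $|w-u^L|\le C_r\delta$.

It remains to bound $u^L$. With $r_i$ as in Proposition 1, let $\log r_i$ have maximum $\alpha\ge0$ and minimum $-\beta\le0$. Put $h_i=\alpha+\beta\le2\eta\epsilon$. Keeping only the two extreme actions in $J_i$ gives
$$J_i\ge p\big[\alpha(e^\alpha-1)+\beta(1-e^{-\beta})\big]\ge\tfrac p2e^{-h_i}h_i^2.\tag{9}$$
Since $|u_i^\infty|^2=\operatorname{Var}(\log r_i)\le h_i^2$, Proposition 1 gives $|u^\infty|^2\le\sum_ih_i^2\le C$.

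On the ball of radius $|u^\infty|+1$, the maps $F$ at levels $L$ and $\infty$ differ by at most $C/L$. This follows from (5), (7) and $(W-L)_+\le W^2/L$. Applying the perturbation bound at level $\infty$ gives $|u^L-u^\infty|\le C/L$ for $L$ above a constant $L_0$. For $L\le L_0$, (7) gives $|u^L|\le\eta\epsilon L_0$ directly. All the claims follow. ∎

**Proof of Lemma 3.** We use Rio's inequality [17]: martingale differences $D_m$ satisfy $\|\sum D_m\|_q^2\le(q-1)\sum\|D_m\|_q^2$ for $q\ge2$.

Fix $u,u'\in\mathcal B$ and a unit vector $v\in\mathbb R^{dN}$. Then
$$g:=v\cdot(f(u)-f(u'))=\eta A\sum_mY_{m-1}\,v_m\cdot x^m,$$
and the sum is a martingale. Rio's inequality and (6) give $\mathbb E|g|^q\le L^{q-2}(Cq|u-u'|)^q$. This is Bernstein's moment condition with variance $C|u-u'|^2$ and scale $CL|u-u'|$.

Apply Bernstein's inequality and take a union bound over a $1/2$-net of unit vectors, of size at most $5^{dN}$. For every $\lambda\ge N$, with probability at least $1-e^{-\lambda}$,
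$$|\mathcal E(u)-\mathcal E(u')|\le C|u-u'|\big(\sqrt{\lambda/B}+L\lambda/B\big).\tag{10}$$
The same argument with $Y_m=1$ gives $|\mathcal E(0)|\le C\omega$ with probability at least $1-e^{-N}/2$.

Let $\mathcal N_k$ be a $2^{-k}R$-net of $\mathcal B$ with at most $(3\cdot2^k)^{dN}$ points, and let $\mathcal N_0=\{0\}$. Apply (10) with $\lambda=CkN$ to all pairs in $\mathcal N_k\cup\mathcal N_{k-1}$, for all $k\ge1$. With probability at least $1-e^{-N}/2$, each such pair satisfies $|\mathcal E(u)-\mathcal E(u')|\le Ck\omega|u-u'|$.

Since $\mathcal E$ is continuous, we may sum over successive nets. This shows that $\mathcal E(u)$ is within $C(k+1)2^{-k}\omega$ of its value at the nearest point of $\mathcal N_k$. Taking $k=0$ proves the first claim. Approximating both $u$ and $u'$ in $\mathcal N_k$ proves the second. ∎

**Proof of Theorem 1.** Here $\omega\le2\sqrt{N/B}$. Lemmas 2 and 3, with $G=\hat F$, give $|\hat u^L-u^L|\le C\sqrt{N/B}$. Combine this with $|u^L-u^\infty|\le C/L$ and (3). ∎

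### A.2 Omitted results above the threshold

**Proof of Theorem 2.** The hypothesis implies $\log(B/N)\ge(\kappa-o(1))\sqrt{\log B}$. Set $L=B/(N\log^2B)$, so that $\omega$ and $1/L$ are $O(\log^{-2}B)$. We analyze $\hat u=\hat u^L$ and then show that its clip is inactive for the first $n$ agents.

*Removing one sample.* Work on the event of Lemma 3. Let $u^{(b)}$ be the fixed point of $\hat F-f(\cdot,\boldsymbol a_b)/B$, which is independent of $\boldsymbol a_b$. The removed term has norm at most $CL\sqrt N/B\le C\omega$. By Lemma 2, $\hat u$ and all the $u^{(b)}$ lie in $\mathcal B$, within $C\log^{-2}B$ of $u^\infty$.

Apply (2) and Lemma 3 with $k=\lceil\log_2B\rceil$:
$$|\hat u-u^{(b)}|\le Ck\omega\big(|\hat u-u^{(b)}|+1/B\big)+CL\sqrt N/B .$$
Since $k\omega\to0$, we obtain $|\hat u-u^{(b)}|\le CL\sqrt N/B$. By (4) and Cauchy–Schwarz,
$$|\ell_m(\hat u)-\ell_m(u^{(b)})|\le CLN/B=C\log^{-2}B$$
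at every joint action.

Next condition on all samples except $b$. Whenever $|u^{(b)}-u^\infty|\le C\log^{-2}B$, (4) and Hoeffding's inequality give $|\ell_m(u^{(b)})-\ell_m(u^\infty)|\le1/\log B$ at $\boldsymbol a_b$, except with probability $2e^{-c\log^2B}$. A union bound over $b$ and $m$ shows that w.h.p.
$$\max_{b,m}|\ell_m(\hat u)-\ell_m(u^\infty)|(\boldsymbol a_b)\le2/\log B.\tag{11}$$

*The largest exact weight.* Choose $\theta>0$ with $\kappa^2>e^\theta\limsup\eta\Delta_n/p$. The variables $\log r_i$ are independent, with nonpositive means and ranges $h_i$. Those with $h_i>\theta$ contribute at most $\sum h_i^2/\theta\le C/\theta$ to $\log\widetilde W^m$. By (9), the others among the first $n$ satisfy $\sum h_i^2\le2e^\theta\eta\Delta_n/p$. Hoeffding's maximal inequality gives
$$\mathbb P\Big(\max_{m\le n}\log\widetilde W^m>\lambda+C/\theta\Big)\le\exp\Big(-\frac{p\lambda^2}{e^\theta\eta\Delta_n}\Big).$$
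Take $\lambda=\log(L/2)-C/\theta\ge(\kappa-o(1))\sqrt{\log B}$. The bound is then $o(1/B)$.

So w.h.p. all exact weights in the batch are at most $L/2$ through agent $n$. By (11), the weights of $\hat u$ are at most $L$, and therefore $\hat u^\infty_{\le n}=\hat u_{\le n}$. The first claim follows from (11), and the third from (3). Finally, (5) and the inequalities of Doob and Chebyshev give $\hat{\mathbb E}\max_m(\widetilde W^m)^2\le C$ w.h.p. Together with (11), this proves the second claim. ∎

### A.3 Omitted proof of variance explosion

**Proof of Lemma 1.** Take $x^i=a^i$. Then $u_m=\eta\,\mathbb P(\sum_{i\ne m}a^i=0)$, where the agents $i<m$ use their new policies and the others are uniform. Proposition 1 gives
$$\sum_{i\le m}\tanh^2u_i\le\sum_{i\le m}u_i\tanh u_i=\eta\Delta_m\le\eta .$$
So the sum of actions has variance $N-O(1)$ and mean $\sqrt Ns_{m-1}$, where $s_m=N^{-1/2}\sum_{i\le m}\tanh u_i$.

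A sum $X$ of independent Bernoulli variables with standard deviation $\sigma$ satisfies the local limit bound
$$\sup_j\big|\sigma\mathbb P(X=j)-\varphi((j-\mathbb EX)/\sigma)\big|\le C/\sigma$$
(see [18]). Hence $\sqrt Nu_m=2\eta\varphi(s_{m-1})+o(1)$ uniformly in $m$. This is an Euler scheme for $s$, so $s_m=s(m/N)+o(1)$. Finally,
$$\eta\Delta_{\lfloor tN\rfloor}\to\int_0^t(s')^2=\eta\big(2\Phi(s(t))-1\big).\qquad∎$$

**The weight process.** For the rest of this subsection, assume the hypotheses of Theorem 3. In particular, $B\le N^{1+o(1)}$. Fix $t_*\in(\tau,1)$. Constants may now depend on $t_*$, and $N$ is large.

Call sample $b$ a *winner* if $A_b=1$ and a *loser* otherwise. At time $m$, reveal all the advantages $A_b$ and the first $m$ actions of each sample. One-step expectations are conditional on this information, and a prime denotes the value at time $m+1$.

The signs $z_b=A_ba_b^{m+1}$ are conditionally independent. Put $\Sigma_b=\sum_{i\le m}a_b^i$ and $j=-A_b\Sigma_b$. If $X$ is a sum of $N-m-1$ fair signs, Bayes' rule gives
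$$\nu_b:=\mathbb Ez_b=\frac{\mathbb P(X=j)}{\mathbb P(X\ge j)+\mathbb P(X>j)} .$$

We stop at time $\lfloor t_*N\rfloor$, or earlier if some $|\Sigma_b|$ exceeds $\sqrt N\log N$. The latter event has probability $o(1)$. This rule is included in every stopping time below without further mention.

Before stopping, the ratios of consecutive binomial coefficients give $\mathbb P(X=j+2i)\ge c\,\mathbb P(X=j)$ for $0\le i\le\sqrt N/\log N$. Together with Stirling's formula, this yields
$$0\le\nu_b\le\mu:=\frac{C\log N}{\sqrt N},\qquad \nu_b\ge\frac c{\sqrt N}\ \text{ if }|\Sigma_b|\le2\sqrt N.\tag{12}$$

With $y_b=\eta\hat W_b^m/B$, the update is exactly
$$u=\sum_by_bz_b,\qquad y_b'=y_b(1+A_bz_b\tanh u),$$
and agent $m+1$ gets the mean action $\tanh u$. Let $Q_+$ and $Q_-$ be the sums of $y_b^2$ over winners and losers. Let $M_-$ be the sum of $y_b$ over losers. Put
$$M=\sum_by_b,\qquad S=\sum_bA_by_b=M-2M_-,$$
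$$\bar u=\sum_by_b\nu_b\le\mu M,\qquad\sigma^2=Q_++Q_-+\bar u^2 .$$
Here $S/\eta$ is the empirical surrogate. Initially $S\ge-\eta$ and $M_-\le\eta$.

**Lemma 4 (One step).**

*(a) $S'=S+u\tanh u\ge S$, and $\mathbb P(|u|\ge\sigma/2)\ge c$.*

*(b) $\mathbb EM_-'\le M_-$, $\ \mathbb EM'\le M+\sigma^2$ and $\ \mathbb EQ_-'\le(1+\sigma^2)Q_-$. If $\sigma\le K$, then $\mathbb EM_-'\le M_--c_KQ_-$.*

*(c) If $\sigma\le1$ and $b$ is a winner, then $\mathbb E[1/y_b']\le(1+C\sigma^2)/y_b-1/2$.*

*(d) Let $w$ be a probability vector on the winners, known at time $m$. If $k\ge2$ is an integer and $k\sigma\le K$, then*
$$\mathbb E\Big[\Big(\sum_bw_b(y_b'/y_b)^k\Big)^{-1}\Big]\le1-c_Kk^2\sigma^2-c_Kk\sum_bw_by_b+C_Kk^2\sigma^2\max_bw_b .$$

*Proof.* We have $\sigma^2/2\le\mathbb Eu^2\le\sigma^2$. Hoeffding's lemma gives
$$\|u\|_q\le C_q\sigma,\qquad \mathbb Ee^{\lambda|u|}\le2e^{\lambda\sigma+\lambda^2\sigma^2/2}\quad(\lambda\ge0).$$
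The identity in (a) is immediate, and the probability bound follows from the Paley–Zygmund inequality.

Let $g$ be odd and increasing. Since all $\nu_b\ge0$, the variable $u$ stochastically dominates a symmetric one, so $\mathbb Eg(u)\ge0$. Writing $u_{-b}=u-y_bz_b$, we get
$$\mathbb E[z_bg(u)]\ge\operatorname{Cov}(z_b,g(u))=\frac{1-\nu_b^2}2\,\mathbb E\big[g(u_{-b}+y_b)-g(u_{-b}-y_b)\big]\ge0.\tag{13}$$
If $k\ge1$ and $k\sigma\le K$, then $ky_b\le K$, and $k|u_{-b}|\le2K$ with probability at least $3/4$. Hence
$$\mathbb E[z_b\tanh ku]\ge c_Kky_b.\tag{14}$$

Part (b) follows by expanding the update, using (13), (14) and $M=S+2M_-$.

For (c), write $y_b/y_b'=\cosh^2u-\frac12z_b\sinh2u$. The first term has mean at most $1+C\sigma^2$. By (13), $\mathbb E[\frac12z_b\sinh2u]\ge y_b/2$.

For (d), put $\xi=\sum_bw_bz_b$ and $\theta=\tanh ku$. The sum in (d) equals $h(1+\xi\theta)$, where
$$h=\frac{\cosh ku}{\cosh^ku}\ge1+\binom k2\tanh^2u .$$
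Since $e^{-2k|u|}\le1+\xi\theta\le2$,
$$\frac1{h(1+\xi\theta)}\le\frac1{1+\xi\theta}-\frac{1-1/h}2\le1-\xi\theta+k^2\xi^2u^2e^{2k|u|}-c\min(k^2u^2,1).$$
By (14), $\mathbb E[\xi\theta]\ge c_Kk\sum_bw_by_b$. By (a), $\mathbb E\min(k^2u^2,1)\ge c_Kk^2\sigma^2$. Hölder's inequality gives
$$\mathbb E[\xi^2u^2e^{2k|u|}]\le C_K\|\xi\|_8^2\|u\|_8^2\le C_K\big(\max_bw_b+\mu^2\big)\sigma^2 .$$
The term with $\mu^2=o(1)$ is absorbed by $-c_Kk^2\sigma^2$. ∎

**Lemma 5 (Onset).** *Fix $H>0$ and $t_1\in(\tau,t_*)$. W.h.p. $Q_+\ge H/N$ at some time $m\le t_1N$.*

*Proof.* If $B\le N/\log N$, this holds at time 0, since w.h.p. at least $B/4$ samples are winners. Assume from now on that $B>N/\log N$.

Fix a large $D$, and then a small $\gamma\in(0,1/2)$ to be chosen below. Define $t_0\le\tau$ by $2\eta\Delta(t_0)=(1-\gamma)^2\kappa^2$, and put $n_0=\lfloor t_0N\rfloor$. Let $I$ be the sum of $1/y_b$ over winners. We claim that w.h.p., at time $n_0$,
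$$\max(BQ_-,\,M,\,I/B^2)\le C,\tag{15}$$
with $C$ independent of $\gamma$, and that some set $\mathcal C$ of at least $N^\gamma$ winners satisfies
$$\log(Ny_b)\ge-(2\kappa+1)\gamma\sqrt{\log N}\qquad(b\in\mathcal C).\tag{16}$$

If $\kappa=0$, then $n_0=0$ and both claims are immediate. If $\kappa>0$, Theorem 2 lets us replace the weights at time $n_0$ by the exact ones. Then (15) follows from (5) and Chebyshev's inequality.

For (16) we use Kolmogorov's exponential lower bound [19, Lemma 8.1]. It states that a sum of independent centered variables, with total variance $v$ and each bounded by $o(\sqrt v/\lambda)$, exceeds $\lambda\sqrt v$ with probability at least $e^{-(1+o(1))\lambda^2/2}$ as $\lambda\to\infty$. By Lemma 1,
$$\log\widetilde W^{n_0}=\sum_{i\le n_0}u_i^\infty a^i-O(1).$$
The coefficients are $O(N^{-1/2})$ and the variance tends to $\eta\Delta(t_0)$. So the sum exceeds $(1-\gamma)^2\kappa\sqrt{\log N}$ with probability at least $N^{-(1-\gamma)^2-o(1)}$.

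This event and $\{A=1\}$ are both increasing. By Harris's inequality, also requiring $A=1$ costs at most a factor 2. The number of samples satisfying both conditions is binomial, with mean at least $N^{2\gamma-\gamma^2-o(1)}$. This proves (16).

Define the clock $\mathcal T_m=\sum_{n_0\le i<m}\sigma_i^2$. Let $\rho\ge n_0$ be the first time at which
$$Q_+\ge H/N,\qquad\text{or}\quad\max(BQ_-,M,I/B^2)>D,\qquad\text{or}\quad\mathcal T\ge2 .$$
Before $\rho$ we have $\sigma^2\le\log^3N/N$. By Lemma 4(b) and (c), the processes $e^{-\mathcal T}Q_-$, $M+3-\mathcal T$ and $e^{-C\mathcal T}I$ are nonnegative supermartingales up to $\rho$. So the second condition holds at $\rho$ with probability at most $C/D+o(1)$. As $D$ is arbitrary, it suffices to prove that w.h.p.
$$\rho\le t_1N\quad\text{and}\quad\mathcal T_\rho<2.\tag{17}$$

*Step 1: the clock advances.* At each time, a sample is a winner with $|\Sigma_b|\le2\sqrt N$ with probability at least $3/8$. So w.h.p. there are at least $B/4$ such samples at all times. By (12) and Cauchy–Schwarz, before $\rho$,
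$$\sigma\ge\bar u\ge\frac c{\sqrt N}\cdot\frac{(B/4)^2}I\ge\frac c{D\sqrt N}.$$
Put $t'=(\tau+t_1)/2$ and $\alpha=\min\{1,c(t'-\tau)/D^2\}$. Unless $\rho$ comes first, the clock reaches $\alpha$ by time $t'N$. Note that $\alpha$ does not depend on $\gamma$.

*Step 2: some weight in $\mathcal C$ grows.* Put
$$k=\lceil\sqrt{\gamma\log N}\rceil,\qquad g_b=\frac{y_b(m)}{y_b(n_0)},\qquad Z=\frac1{|\mathcal C|}\sum_{b\in\mathcal C}g_b^k,\qquad w_b=\frac{g_b^k}{|\mathcal C|Z}.$$
Let $\rho_1$ be the first time at which $\mathcal T\ge\alpha$, or $\max_bw_b>c_1$, or $m=\rho$. For small constants $c_1,c_2$, Lemma 4(d) with $K=1$ shows that $e^{c_2k^2\mathcal T}/Z$ is a supermartingale up to $\rho_1$. It starts at 1. Hence $Z\ge e^{c_2k^2\mathcal T-k}$ at $\rho_1$, with probability at least $1-e^{-k}$.

By Step 1, $\rho_1\le t'N$. Also $\mathcal T_{\rho_1}\le1+o(1)$. So (17) holds if $\rho_1=\rho$. Otherwise, at time $\rho_1$,
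$$\max_bg_b^k\ge e^{c_2k^2\alpha-k}\qquad\text{or}\qquad\max_bg_b^k\ge c_1N^\gamma e^{-k}.$$
In both cases $\max_b\log g_b\ge c_3\alpha\sqrt{\gamma\log N}$. Choose $\gamma$ so small that $c_3\alpha\sqrt\gamma\ge(2\kappa+2)\gamma$. By (16), some winner $b$ then has $Ny_b\ge e^{\gamma\sqrt{\log N}}$ at time $\rho_1$.

*Step 3: this weight forces a stop.* By Lemma 4(c), the positive process $e^{-C\mathcal T}/y_b$ has drift at most $-c$ from $\rho_1$ to $\rho$. The conditional mean of $\rho-\rho_1$ is therefore at most $CNe^{-\gamma\sqrt{\log N}}$. So w.h.p. $\rho-\rho_1\le N/\log^4N$. In this time the clock gains at most $1/\log N$, which proves (17). ∎

**Lemma 6 (Growth of the surrogate).** *Fix $t_2\in(\tau,t_*)$. W.h.p. $S\ge\Lambda:=N^{1/10}$ at time $\lfloor t_2N\rfloor$.*

*Proof.* We choose large constants $K$, $K'$ and $H$, in this order. Let $m_1$ be the first time at which $Q_+\ge H/N$. By Lemma 5 we may assume $m_1\le(\tau+t_2)N/2$.

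Call a step *small* if it starts with $Q_+\le q_0$, where $q_0=q_0(K)\le1$ is chosen below. Call it *large* otherwise. Let $\Gamma$ be the sum of $Q_-$ over the small steps since $m_1$. Let $\rho\ge m_1$ be the first time at which $S\ge\Lambda$ or one of four failures occurs:
$$M_->K,\qquad\Gamma>K',\qquad Q_+<1/N,\qquad m=\lfloor t_2N\rfloor .$$
Before $\rho$ we have $M\le2\Lambda$, and hence $\bar u^2=o(N^{-1/2})=o(\sqrt{Q_+})$. In a small step, $\sigma\le K+2$.

By Lemma 4(b), the first failure has probability at most $\eta/K$. The same lemma gives $\mathbb E\Gamma_\rho\le C_K$, so the second has probability at most $C_K/K'$.

*Small steps.* Apply Lemma 4(d) with $k=2$ and $w_b=y_b^2/Q_+$. Its left side is $\mathbb E[Q_+/Q_+']$. If $\max_bw_b$ is below a small constant depending on $K$, the right side is at most $1-c_KQ_+$. Otherwise
$$\sum_bw_by_b\ge(\max_bw_b)^{3/2}\sqrt{Q_+}\ge c_K\sqrt{Q_+},$$
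and the right side is at most $1-c_K\sqrt{Q_+}+C_K(Q_++\bar u^2+Q_-)$. For small enough $q_0$, both cases give
$$\mathbb E[1/Q_+']\le(1+C_1Q_-)/Q_+-c_K,\tag{18}$$
where $C_1$ depends on $K$.

*Large steps.* Call a winner *heavy* if $y_b\ge1/\Lambda$. If some heavy winner has $z_bu\ge0$, then $Q_+'\ge\Lambda^{-2}$. Otherwise all heavy winners oppose $u$, so $|u|\le|u_0|+K$, where $u_0$ is the contribution of the remaining winners.

The coefficients of $u_0$ have sum of squares at most $M/\Lambda\le2$, and $0\le\mathbb Eu_0\le1$. Thus $\mathbb Ee^{4|u_0|}\le C$. Since $Q_+'\ge e^{-4|u|}Q_+$ always holds,
$$\mathbb E[1/Q_+']\le\Lambda^2+Ce^{4K}/q_0\le C_K\Lambda^2.\tag{19}$$
By Lemma 4(a), each large step raises $S$ by at least $c_K$ with probability at least $c$. Since $S$ never decreases, the expected number of large steps before $\rho$ is at most $C_K\Lambda$.

*Combining the steps.* Put $X=e^{-C_1\Gamma}/Q_+$, and note that $\Gamma\le K'+K^2$ up to $\rho$. Summing (18) and (19) gives
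$$\mathbb EX_\rho+c_{K,K'}\,\mathbb E(\rho-m_1)\le N/H+C_K\Lambda^3 .$$
The third failure forces $X_\rho\ge c_{K,K'}N$. The fourth forces $\rho-m_1\ge(t_2-\tau)N/3$. By Markov's inequality, their total probability is at most $C_{K,K',t_2}/H+o(1)$. All four failure probabilities can thus be made arbitrarily small. The claim follows because $S$ never decreases. ∎

**Proof of Theorem 3.** Part 1 follows from Theorem 2 and Lemma 1. For the other parts, take $t_*=1-\delta/8$ and apply Lemma 6 with $t_2=\tau+\delta/4$.

*The surrogate becomes large.* Cauchy–Schwarz gives $\sigma\ge M/\sqrt B\ge S/\sqrt B$. Once $S\ge N^{1/10}$, Lemma 4(a) shows that each step has conditional probability at least $c$ of satisfying
$$S'/S\ge1+c\min(S/B,B^{-1/2})\ge1+N^{-0.95}.$$
Since $S$ never decreases, Azuma's inequality gives $S\ge N^4$ w.h.p. after $\lceil N^{0.96}\rceil$ further steps.

*At most two samples survive.* Fix three samples. For any real $\lambda_1,\lambda_2,\lambda_3$, the average of $(\sum_i\lambda_ix_i)^2$ over the six nonconstant sign patterns $x$ is at least $\frac13\sum_i\lambda_i^2$. So some nonconstant pattern of their next actions contributes at least $\frac12(\sum y_b^2)^{1/2}$ to $u$ in absolute value, where the sum is over the three samples. The same is true of the opposite pattern.

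By the Paley–Zygmund inequality, the contribution of the other samples satisfies the analogous bound with probability at least $c$. One of the two opposite patterns agrees with it in sign, and each pattern has probability at least $4^{-3}$. Thus, with conditional probability at least $c$, the three actions are not all equal and
$$|u|\ge\tfrac12\sqrt{Q_++Q_-}\ge M/N .$$
One of the three samples then has its action opposite to the sign of $u$. As $M\ge N^4$, its new weight satisfies
$$y_b'\le2Me^{-2M/N}\le e^{-N^2}.$$

Call such a sample *dead*. A weight at most doubles in each step, so a dead sample has $\hat W_b^m\le e^{-N}$ for the rest of the cycle. After $\lceil\log^2N\rceil$ steps, a union bound shows that w.h.p. every triple contains a dead sample. So at most two samples survive at time $m_0=\lfloor(\tau+3\delta/8)N\rfloor$. This proves part 3. At least one survives, because $S\ge N^4$.

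*The agents copy a survivor.* After $m_0$, the dead samples have total $y$-weight at most $1/2$. Suppose the survivors at $m_0$ all have the same next action $x$. Then $xu\ge S-1$. The next agent therefore puts probability at least $1-e^{-N}$ on $x$, and
$$S'-2\ge2(S-2).$$

Up to time $t_*N$, such an agreement has conditional probability at least $(1-\mu^2)/2$. By Azuma's inequality, w.h.p. the number of agreements by time $m$ is at least
$$\frac{\min(m,t_*N)-m_0}2-o(N)\ge\frac{m-(\tau+\delta)N}2,$$
simultaneously for all $m\ge(\tau+\delta)N$. Taking $m=N$ proves part 4. Since $S$ never decreases, we also get $S_m^2\ge2^{m-(\tau+\delta)N}$.

Finally, with at most two survivors, $\sum_by_b^2\ge(S-1)^2/2$. As $B\to\infty$,
$$V_m=\frac{B\sum_by_b^2-S_m^2}{\eta^2}\ge S_m^2 .$$
This proves part 2. ∎

### A.4 Omitted proof of the linear lower bound

**Proof of Proposition 2.** By Lemma 1, the exact update gives agent $m$ the mean action $\chi_m\tanh u_m$, with $\tanh u_m\ge c_1/\sqrt N$. By Pinsker's inequality, each agent whose returned mean does not have the sign $\chi_m$ contributes at least $c_1^2/(2N)$ to the KL divergence. Accuracy $c_1^2/8$ therefore requires all but $N/4$ of the signs to be correct.

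Draw $\chi$ uniformly, and condition on the sampled actions and the rule's randomness. The advantages take at most $2^B$ joint values, so the rule has at most $2^B$ possible outputs. By Hoeffding's inequality, each output is accurate for at most a fraction $e^{-N/8}$ of the vectors $\chi$. Hence $2^Be^{-N/8}\ge1/2$, which gives $B\ge N/6-1$. ∎

## References

[1] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML (2015).

[2] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347 (2017).

[3] J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. ICLR (2022).

[4] B. G. Le, V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526 (2026).

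[5] Z. Wu, C. Yu, D. Ye, J. Zhang, et al. Coordinated proximal policy optimization. NeurIPS (2021).

[6] X. Wang, Z. Tian, Z. Wan, Y. Wen, J. Wang, W. Zhang. Order matters: agent-by-agent policy optimization. ICLR (2023).

[7] Y. Zhao, Z. Yang, Z. Wang, J. D. Lee. Local optimization achieves global optimality in multi-agent reinforcement learning. ICML (2023).

[8] Z. Zhao, S. Li. Aggregate in the advantage, not the ratio: a canonical-form analysis of cooperative multi-agent policy optimization. arXiv:2607.17924 (2026).

[9] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Annals of Applied Probability 28 (2018).

[10] T. Bengtsson, P. Bickel, B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. IMS Collections 2 (2008).

[11] J. Beh, J. Morio, F. Simatos. Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension. arXiv:2511.11351 (2025).

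[12] E. L. Ionides. Truncated importance sampling. Journal of Computational and Graphical Statistics 17 (2008).

[13] R. Munos, T. Stepleton, A. Harutyunyan, M. Bellemare. Safe and efficient off-policy reinforcement learning. NeurIPS (2016).

[14] A. Swaminathan, T. Joachims. The self-normalized estimator for counterfactual learning. NeurIPS (2015).

[15] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Foundations of Computational Mathematics 20 (2020).

[16] F. Comets, T. Shiga, N. Yoshida. Directed polymers in a random environment: path localization and strong disorder. Bernoulli 9 (2003).

[17] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability 22 (2009).

[18] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. Journal of Combinatorial Theory, Series A 77 (1997).

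[19] M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer (1991).
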